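\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\RH}{\mathbf{RH}_\infty}
\newcommand{\RL}{\mathbf{RL}_\infty}
\newcommand{\Linf}{\mathbf{L}_\infty}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\title{Phase type multipliers for feedback robustness\\ without semi-simplicity}
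\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ringh, Mao, Chen, Qiu, and Khong showed that a loop of two square matrices $A$ and $B$ that is stable under every nonnegative scaling admits a multiplier of phase type, provided that any zero eigenvalue of $AB$ is semi-simple. This paper treats all pairs, square or not. We identify a subspace on which the inequalities defined by a phase type multiplier can never be strict, and prove that robust stability is equivalent to the existence of such a multiplier that is strict everywhere else. Consequently, a robustly stable pair has a multiplier of the original kind exactly when $\rank BAB=\rank AB$ and $\rank ABABA=\rank BABA$. This settles the open $2\times2$ case. For the other robustly stable pairs, we find the exact number of multipliers needed in a lexicographic test; it is at most logarithmic in the dimension. For arbitrary stable real-rational systems $G$ and $K$, robust stability is shown to be equivalent to the existence of a bounded real-rational phase type multiplier that is strict relative to $G(KG)^k$ for some $k$, uniformly in frequency. No fixed $k$ suffices, even for scalar systems.
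\end{abstract}

\section{Introduction}

A standard way to prove that a feedback loop is stable is to find a quadratic form that takes opposite signs on the graphs of its two components. The form is specified by a multiplier, and this idea underlies the passivity theorem, the small-gain theorem, and integral quadratic constraints \cite{megretski}. For matrices and for linear time-invariant (LTI) systems, some separating multiplier exists whenever the loop is stable \cite{iwasaki}. In computations, however, one searches in a structured class, and it is then important to know whether the class is large enough.

Ringh, Mao, Chen, Qiu, and Khong \cite{ringh} answered this question for several kinds of uncertainty. Their theorem on scaling uncertainty \cite[Thm.~III.1]{ringh} concerns square matrices $A$ and $B$ such that any zero eigenvalue of $AB$ is semi-simple. It states that $I+\tau AB$ is invertible for all $\tau\ge0$ if and only if there are $H$ and $\varepsilon>0$ with
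\begin{equation}\label{eq:orig}
HA+A^*H^*\succeq\varepsilon A^*A,\qquad H^*B+B^*H\succeq0 .
\end{equation}
The corresponding multiplier has zero diagonal blocks and is said to be of phase type. The invertible case goes back to Ballantine and Johnson \cite{ballantine}. An LTI version, with semi-simplicity assumed at every frequency and $H\in\Linf$, is given in \cite[Thm.~III.3]{ringh}. Whether the assumption is needed for $2\times2$ matrices was left open.

Here we determine what holds without the assumption, for matrices and systems of any size.
\begin{itemize}
\item Every robustly stable pair of matrices has a phase type multiplier that is strict outside an explicit subspace, and no such multiplier is strict on that subspace (Theorem~\ref{thm:main}). This yields necessary and sufficient conditions for \eqref{eq:orig} and resolves the $2\times2$ case (Corollaries~\ref{cor:rank} and~\ref{cor:two}).
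\item If several multipliers may be used in lexicographic order, the strictness in \eqref{eq:orig} can be retained for every robustly stable pair. We find the least number of multipliers (Theorem~\ref{thm:lex}).
\item Two stable real-rational systems $G,K$ form a robustly stable loop if and only if there is a bounded \emph{rational} phase type multiplier that is uniformly strict relative to $G(KG)^k$ for some $k$ (Theorem~\ref{thm:lti}). The exponent cannot be removed. In particular, \cite[Thm.~III.3]{ringh} fails if its $\varepsilon$ is required to be independent of frequency (Example~\ref{ex:butter}).
\item A quantitative form of \eqref{eq:orig} characterizes the worst-case closed-loop gain exactly, provided that a limiting loop at $\tau=\infty$ is included (Theorems~\ref{thm:gain} and~\ref{thm:ltigain}).
\end{itemize}

Several existing results are close to ours. The Kalman--Yakubovich--Popov (KYP) lemma and the losslessness of $(D,G)$-scaling \cite{rantzer,meinsma} separate the loop matrix from the scalar $\tau$. We use a result of this kind as a tool, but it does not decide when the two singular factors $A$ and $B$ can be separated as in \eqref{eq:orig}. Our treatment of Jordan chains adapts the analysis of semidefinite Lyapunov inequalities by Carlson and Schneider \cite{carlson}. Rational or polynomial solutions of parameter-dependent inequalities are commonly obtained by approximation \cite{chou,bliman}. This needs a strictness that is absent here, so we use instead the Cassels--Pfister theorem for matrices \cite{tignol,hanselka}.

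Other recent work addresses different uncertainty sets. Sufficient multiplier conditions for structured phase-bounded perturbations are given in \cite{woolcock}. Exact conditions for sets defined by a given quadratic constraint or by scaled relative graphs are found in \cite{khong,zhang,yang}.

Section~\ref{sec:back} collects the background. Matrices are treated in Section~\ref{sec:mat} and LTI systems in Section~\ref{sec:lti}. Section~\ref{sec:ex} contains two examples, and Section~\ref{sec:con} concludes. Three longer proofs are placed in the appendix.

\section{Background and notation}\label{sec:back}

\paragraph*{Notation}
Let $\Linf$ be the space of essentially bounded functions on the imaginary axis, $\RL$ its real-rational elements, and $\RH$ the stable ones among these. To handle matrices and systems together, $\mF$ denotes one of the fields $\mR$, $\mC$, and $\mR(s)$. For constant matrices $X^*$ is the conjugate transpose, and over $\mR(s)$ we set $X^*(s)=X(-s)^T$. We write $\He(X)=X+X^*$. Over $\mR(s)$, $X\succeq0$ means that $X(j\omega)$ is positive semidefinite wherever it is defined. In all three cases, a matrix $X=X^*$ satisfies $X\succeq0$ if and only if $v^*Xv\succeq0$ for all vectors $v$ over $\mF$, and then $v^*Xv=0$ implies $Xv=0$.

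\subsection{Phase type multipliers and feedback stability}

A pair $A\in\mC^{m\times n}$, $B\in\mC^{n\times m}$ is called \emph{robustly stable} if $\det(I+\tau AB)\ne0$ for all $\tau\ge0$. A pair $G\in\RH^{m\times n}$, $K\in\RH^{n\times m}$ is called robustly stable if $(I+\tau GK)^{-1}\in\RH^{m\times m}$ for all $\tau\ge0$. For an $n\times m$ matrix $H$, put
\[
P=\begin{bmatrix}0&H\\H^*&0\end{bmatrix},\qquad
Z=\begin{bmatrix}0&B\\A&0\end{bmatrix},
\]
and
\[
Q_H=PZ+Z^*P=\diag\big(\He(HA),\He(H^*B)\big).
\]
The phase type multiplier $P$ is nonpositive on the graph of $-A$ and nonnegative on the inverse graph of $B$ precisely when $Q_H\succeq0$. Since $H=0$ has this property, some strictness is needed to conclude stability. The following amount is enough.

\begin{lemma}\label{lem:suff}
\begin{enumerate}[(i)]
\item If $Q_H\succeq0$ and some power of $BA$ vanishes on $\ker\He(HA)$, then $(A,B)$ is robustly stable.
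\item The pair $(G,K)$ is robustly stable if and only if $(G(j\omega),K(j\omega))$ is so for every $\omega\in[0,\infty]$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) Let $u=-\tau BAu$ and $y=Au$. Then $u^*\He(HA)u=-\tau y^*\He(H^*B)y\le0$, so $u\in\ker\He(HA)$. Hence $u=(-\tau BA)^iu=0$ for large $i$. Thus $\det(I+\tau AB)=\det(I+\tau BA)\neq0$.

(ii) Necessity is clear. Conversely, $\det(I+\tau GK)$ has no zeros on the extended imaginary axis and no poles in the closed right half-plane. By the argument principle, its number of right half-plane zeros is continuous in $\tau$. This number is zero at $\tau=0$.
\end{IEEEproof}

\subsection{Jordan chains of a pair of matrices}\label{sec:chains}

Let $A,B$ have entries in $\mF$. Call a vector of $\mF^n\oplus\mF^m$ \emph{pure} if it lies in one of the two summands. The space is the direct sum of the $Z$-invariant subspaces
\[
\cN=\ker Z^{n+m},\qquad \cR=\range Z^{n+m}.
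\]
Since $Z$ interchanges the summands, the kernels and ranges of its powers are spanned by pure vectors. The usual construction of a Jordan basis can therefore be carried out with pure vectors; cf.\ \cite{horn}. It gives a basis of $\cN$ made of \emph{chains}
\[
z_1,\dots,z_N,\qquad Zz_i=z_{i+1},\quad z_{N+1}:=0,
\]
whose vectors lie alternately in the two summands. We fix such a basis and complete it with a pure basis of $\cR$.

The subspace that governs our results is
\[
\cS(A,B)=\sum_{i\ge0}\big(\range Z^i\cap\ker Z^{i+1}\big).
\]
Each term is spanned by chain vectors, and $z_c$ belongs to the $i$th term exactly when $N-c\le i\le c-1$. Thus $\cS(A,B)$ is spanned by the last $\lceil N/2\rceil$ vectors of each chain. We also use the indices
\begin{align*}
\nu_A&=\min\{r\ge0\mid \rank A(BA)^r=\rank(BA)^r\},\\
\nu_B&=\min\{r\ge0\mid \rank B(AB)^r=\rank(AB)^r\}.
\end{align*}
The space $\ker A\cap\range(BA)^r$ is spanned by the last vectors of those chains that end in $\mF^n$ and have $N>2r$. Hence $\nu_A$ is the largest value of $\lceil N/2\rceil$ among chains ending in $\mF^n$, or zero if there are none. The same holds for $\nu_B$ and $\mF^m$.

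Let $\kappa\le m$ be the size of the largest Jordan block of $AB$ at zero, with $\kappa=0$ if $AB$ is invertible. The vectors of a chain that lie in $\mF^m$ form a Jordan chain of $AB$, so
\begin{equation}\label{eq:kappa}
\nu_A\le\kappa+1,\qquad \nu_B\le\kappa .
\end{equation}
The assumption in \cite[Thm.~III.1]{ringh} is that $m=n$ and $\kappa\le1$.

\subsection{Multipliers for the loop matrix}

For constant matrices, the next lemma is a nonstrict form of the KYP lemma; cf.\ \cite{rantzer,meinsma}. Over $\mR(s)$ it follows from Artin's theorem and the Cassels--Pfister theorem for matrices.

\begin{lemma}\label{lem:loop}
Let $L\in\mF^{n\times n}$, $C\in\mF^{p\times n}$, and $\gamma>0$ satisfy $C^*C\preceq\gamma^2(I+\tau L)^*(I+\tau L)$ for all $\tau\ge0$. Then there is $X\in\mF^{n\times n}$ with
\begin{equation}\label{eq:loop}
\He(X)\succeq C^*C+\gamma^{-2}X^*X,\qquad \He(L^*X)\succeq0 .
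\end{equation}
If $\mF=\mR(s)$, then $X\in\RL^{n\times n}$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:loop}.
\end{IEEEproof}

\section{Multipliers of phase type for matrices}\label{sec:mat}

Throughout this section $A\in\mC^{m\times n}$ and $B\in\mC^{n\times m}$ are arbitrary. All constructions also work over $\mR$, so the multipliers can be chosen real when $A$ and $B$ are real.

\subsection{Multipliers for stability under scaling uncertainty}

We first determine how strict a multiplier can be along the chains. A final segment of a chain is called a \emph{tail}. If $\cT$ is spanned by one tail from each chain, let $\cT'$ be obtained by shortening each tail, of length $N$ say, to its last $\lceil N/2\rceil$ vectors. In particular, $\cN'=\cS(A,B)$.

\begin{lemma}\label{lem:tail}
The following hold over $\mF$.
\begin{enumerate}[(i)]
\item If the form $w^*Q_Hw$ is nonnegative on $\cT$, then it vanishes on $\cT'$.
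\item There is an $H$ for which this form is nonnegative on $\cT$ and its zero set in $\cT$ is $\cT'$. If $\cT=\cN$, then this $H$ can be chosen with $Q_H\succeq0$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Label a tail $z_1,\dots,z_N$, with $z_{N+1}=0$. Put $p_{i,l}=z_i^*Pz_l$ and $q_{i,l}=z_i^*Q_Hz_l$, so that
\begin{equation}\label{eq:pq}
q_{i,l}=p_{i,l+1}+p_{i+1,l}.
\end{equation}

(i) For $N/2<c\le N$, the following sum telescopes:
\[
\sum_{i=2c-N}^{N}(-1)^iq_{i,2c-i}=\pm(p_{2c-N,N+1}+p_{N+1,2c-N})=0 .
\]
Suppose that $q_{i,i}=0$ for all $i>c$. By semidefiniteness, every $q_{i,l}$ with an index larger than $c$ vanishes. Only the term $i=c$ remains in the sum, and so $q_{c,c}=0$. Downward induction gives $q_{c,c}=0$ for all $c>N/2$. The claim follows because the zero set of a semidefinite form is a subspace.

(ii) Define a Hermitian form $P$ in the fixed basis as follows. In each tail, set
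\[
p_{i,2c+1-i}=p_{2c+1-i,i}=\tfrac12(-1)^{c-i},\quad 1\le i\le c\le N/2,
\]
and let all other entries be zero. A nonzero entry has odd index sum, so it pairs vectors from different summands. Hence $P$ is of phase type. By \eqref{eq:pq}, $q_{c,c}=1$ for $c\le N/2$, and all other $q_{i,l}$ in the tail vanish. Different chains are orthogonal with respect to $Q_H$, and $Q_H\cR=\{0\}$. Both assertions follow.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Given $A\in\mC^{m\times n}$ and $B\in\mC^{n\times m}$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\det(I+\tau AB)\neq0$ for all $\tau\ge0$;
\item there is $H\in\mC^{n\times m}$ with $Q_H\succeq0$ and $\ker Q_H=\cS(A,B)$.
\end{enumerate}
Moreover, $\ker Q_H\supseteq\cS(A,B)$ for every $H$ with $Q_H\succeq0$.
\end{theorem}

\begin{IEEEproof}
The last assertion is Lemma~\ref{lem:tail}(i) with $\cT=\cN$. Since $\cS(A,B)\subseteq\cN$, Lemma~\ref{lem:suff}(i) shows that (ii) implies (i).

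Assume (i), and let $L=AB$. The matrix $L^m(I+\tau L)^{-1}$ vanishes on $\ker L^m$. On the complement $\range L^m$, where $L$ is invertible, it tends to zero as $\tau\to\infty$. It is therefore bounded for $\tau\ge0$, and Lemma~\ref{lem:loop} applies with $C=L^m$. For $H_1=A^*X$ we obtain
\begin{equation}\label{eq:H1}
\begin{aligned}
\He(H_1A)&=A^*\He(X)A\succeq(CA)^*CA,\\
\He(H_1^*B)&=\He(L^*X)\succeq0 .
\end{aligned}
\end{equation}
Interchanging the roles of $(A,B,H)$ and $(B,A,H^*)$ gives $H_2$ with $\He(H_2A)\succeq0$ and $\He(H_2^*B)\succeq(DB)^*DB$, where $D=(BA)^n$. Consequently,
\[
\ker Q_{H_1}\cap\ker Q_{H_2}\subseteq\ker CA\oplus\ker DB\subseteq\cN .
\]
Let $H_0$ be given by Lemma~\ref{lem:tail}(ii) with $\cT=\cN$, and put $H=H_0+H_1+H_2$. Then $Q_H$ is a sum of three semidefinite matrices. Its kernel is contained in $\cN\cap\ker Q_{H_0}=\cS(A,B)$, and the reverse inclusion has already been shown.
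\end{IEEEproof}

The theorem decides every strictness requirement at once. For a robustly stable pair and a given $W\succeq0$, the inequality $Q_H\succeq\varepsilon W$ has a solution with $\varepsilon>0$ if and only if $W$ vanishes on $\cS(A,B)$. We apply this to the weights $A_k=A(BA)^k$, $k\ge0$, and the inequalities
\begin{equation}\label{eq:k}
\He(HA)\succeq\varepsilon A_k^*A_k,\qquad \He(H^*B)\succeq0 .
\end{equation}
For $k=0$ these are \eqref{eq:orig}.

\begin{corollary}\label{cor:rank}
There exist $H$ and $\varepsilon>0$ satisfying \eqref{eq:k} if and only if $(A,B)$ is robustly stable, $\nu_A\le2k+2$, and $\nu_B\le2k+1$. In particular:
\begin{enumerate}[(i)]
\item \eqref{eq:orig} is solvable if and only if $(A,B)$ is robustly stable and
\begin{equation}\label{eq:rank}
\begin{aligned}
\rank BAB&=\rank AB,\\
\rank ABABA&=\rank BABA;
\end{aligned}
\end{equation}
\item $(A,B)$ is robustly stable if and only if \eqref{eq:k} is solvable with $k=\lfloor\kappa/2\rfloor$.
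\end{enumerate}
\end{corollary}

\begin{IEEEproof}
By Lemma~\ref{lem:suff}(i), \eqref{eq:k} implies robust stability. Given robust stability, \eqref{eq:k} is solvable exactly when $A_ku=0$ for all $(u,0)\in\cS(A,B)$. Now $Z^{2k+1}(u,0)=(0,A_ku)$. So the condition is that every chain vector in $\cS(A,B)$ that lies in $\mC^n$ has distance at most $2k$ from the end of its chain.

The distances that occur in $\cS(A,B)$ are $0,\dots,\lceil N/2\rceil-1$. If the chain ends in $\mC^n$, the relevant distances are the even ones, which gives $\lceil N/2\rceil\le2k+2$. Otherwise they are the odd ones, which gives $\lceil N/2\rceil\le2k+1$. Statement (i) is the case $k=0$, and (ii) follows from \eqref{eq:kappa}.
\end{IEEEproof}

Taking $\kappa\le1$ in (ii) recovers \cite[Thm.~III.1]{ringh}. Let $J_r$ be the nilpotent Jordan block of size $r$. For $A=I$ and $B=J_\kappa$ we have $\nu_B=\kappa$, so the exponent $\lfloor\kappa/2\rfloor$ cannot be lowered in general.

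The strictness may instead be placed on $B$, as in
\begin{equation}\label{eq:swap}
\He(HA)\succeq0,\qquad \He(H^*B)\succeq\varepsilon B^*B .
\end{equation}
We can now answer the question left open in \cite[Sec.~III-A]{ringh}.

\begin{corollary}\label{cor:two}
For every robustly stable pair of $2\times2$ matrices, at least one of \eqref{eq:orig} and \eqref{eq:swap} is solvable. One cannot prescribe which, and for $3\times3$ matrices both may fail.
\end{corollary}

\begin{IEEEproof}
The chains have total length at most four, so $\nu_A,\nu_B\le2$. Equality for both would require two different chains of length at least three. Hence one index is at most one, and Corollary~\ref{cor:rank} applies to $(A,B)$ or to $(B,A)$. The pair $(I_2,J_2)$ has $\nu_B=2$, which excludes \eqref{eq:orig}. The pair $(I_3,J_3)$ has $\nu_B=3$, which excludes both.
\end{IEEEproof}

\begin{remark}
The pair $A=\diag(1,J_2)$, $B=I_3$ is presented in \cite[Ex.~III.1]{ringh} as having no multiplier. It does satisfy \eqref{eq:rank}. Indeed,
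$H=\diag\big(1,\left[\begin{smallmatrix}0&-1\\1&1\end{smallmatrix}\right]\big)$
gives $HA=A^*A$ and $\He(H^*B)=\diag(2,0,2)$. The conclusion drawn there, that semi-simplicity cannot just be omitted, remains valid by Corollary~\ref{cor:two}.
\end{remark}

\subsection{Sequences of multipliers}

For $k\ge1$, the first inequality in \eqref{eq:k} involves both $A$ and $B$. To keep the two components separate, we may use further multipliers on the vectors where the first one is inconclusive. This is a form of facial reduction \cite{borwein}.

A real vector is \emph{lexicographically positive} if it is nonzero and its first nonzero entry is positive. We call $H_1,\dots,H_\ell$ a \emph{separating sequence} if
\begin{itemize}
\item $\big(u^*\He(H_iA)u\big)_{i=1}^\ell$ is lexicographically positive whenever $Au\ne0$, and
\item $\big(y^*\He(H_i^*B)y\big)_{i=1}^\ell$ is lexicographically positive or zero for every $y$.
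\end{itemize}
For $\ell=1$ this is equivalent to \eqref{eq:orig}.

\begin{theorem}\label{thm:lex}
A separating sequence of length $\ell\ge1$ exists if and only if $(A,B)$ is robustly stable, $\nu_A\le2^\ell$, and $\nu_B\le2^{\ell-1}$. Hence robust stability is equivalent to the existence of a separating sequence of length $1+\lceil\log_2m\rceil$, and the pair $(I_m,J_m)$ has no shorter one.
\end{theorem}

\begin{IEEEproof}
Let $\cT_0=\cN$ and $\cT_i=\cT_{i-1}'$, so that $\cT_i$ is spanned by the last $\lceil N/2^i\rceil$ vectors of each chain. Consider the condition
\begin{equation}\label{eq:Tl}
Au=0\quad\text{for all }(u,0)\in\cT_\ell .
\end{equation}
As in the proof of Corollary~\ref{cor:rank}, it says that $\lceil N/2^\ell\rceil\le2$ for chains ending in $\mC^n$, and $\lceil N/2^\ell\rceil\le1$ for the others. These are the stated bounds on $\nu_A$ and $\nu_B$.

Suppose that a separating sequence exists. If $u=-\tau BAu$ and $y=Au$, the first vector in the definition is $-\tau$ times the second. This forces $Au=0$ and $u=0$, so the pair is robustly stable. Next, assume that the forms $Q_{H_1},\dots,Q_{H_{i-1}}$ vanish on $\cT_{i-1}$. Then $Q_{H_i}$ is nonnegative on the pure vectors of $\cT_{i-1}$. Being block diagonal, it is nonnegative on all of $\cT_{i-1}$, and by Lemma~\ref{lem:tail}(i) it vanishes on $\cT_i$. By induction all $\ell$ forms vanish on $\cT_\ell$, which gives \eqref{eq:Tl}.

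Conversely, take $H_1$ from Theorem~\ref{thm:main}. For $i\ge2$, take $H_i$ from Lemma~\ref{lem:tail}(ii) with $\cT=\cT_{i-1}$. Then $(w^*Q_{H_i}w)_{i=1}^\ell$ is zero for $w\in\cT_\ell$ and lexicographically positive otherwise. By \eqref{eq:Tl}, the sequence is separating. The last sentence follows from \eqref{eq:kappa}, and from $\nu_B=m$ for $(I_m,J_m)$.
\end{IEEEproof}

\subsection{Multipliers for the closed-loop gain}

We next ask which bounds on $A(I+\tau BA)^{-1}$ can be certified. As $\tau\to\infty$, the inverse graph of $\tau B$ tends to $\range B\times\ker B$. A phase type multiplier that is nonnegative on the inverse graph of $B$ is also nonnegative on this limit, so the limit must be taken into account. Let $g(A,B)\in[0,\infty]$ be the infimum of all $\gamma>0$ such that $\|Au\|\le\gamma\|u+v\|$ in both of the following cases:
\begin{enumerate}[(a)]
\item $v=\tau BAu$ for some $\tau\ge0$;
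\item $BAu=0$ and $v\in\range B$.
\end{enumerate}
Case (a) alone expresses robust stability together with $\|A(I+\tau BA)^{-1}\|\le\gamma$ for all $\tau\ge0$.

\begin{theorem}\label{thm:gain}
For $\gamma>0$, we have $g(A,B)\le\gamma$ if and only if there is $H\in\mC^{n\times m}$ with
\begin{equation}\label{eq:gain}
\He(HA)\succeq A^*(I+\gamma^{-2}H^*H)A,\quad \He(H^*B)\succeq0 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:gain}.
\end{IEEEproof}

A solution of \eqref{eq:orig}, rescaled so that $\varepsilon=2$, satisfies \eqref{eq:gain} for every $\gamma>\|H\|$. Thus \eqref{eq:orig} is solvable exactly when $g(A,B)<\infty$. Case (b) cannot be left out. For $A=[0\ \ 1]^T$ and $B=[1\ \ 0]$, the closed-loop gain is one for every finite $\tau$, while $g(A,B)=\infty$.

\section{Multipliers of phase type for LTI systems}\label{sec:lti}

Applying Theorem~\ref{thm:main} at each frequency gives neither continuity nor a uniform margin. The difficulty is that an eigenvalue of $G(j\omega)K(j\omega)$ may approach zero tangentially to the negative real axis. The next lemma shows that a power of the loop transfer matrix compensates for this.

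\begin{lemma}\label{lem:power}
Let $L\in\RH^{m\times m}$, and suppose that $I+\tau L(j\omega)$ is invertible for all $\tau\ge0$ and $\omega\in[0,\infty]$. Then there is an integer $k\ge0$ such that $L(j\omega)^k(I+\tau L(j\omega))^{-1}$ is bounded uniformly in $\tau\ge0$ and $\omega$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:power}.
\end{IEEEproof}

\begin{theorem}\label{thm:lti}
Given $G\in\RH^{m\times n}$ and $K\in\RH^{n\times m}$, let $G_k=G(KG)^k$. The following are equivalent:
\begin{enumerate}[(i)]
\item $(I+\tau GK)^{-1}\in\RH^{m\times m}$ for all $\tau\ge0$;
\item there are $H\in\RL^{n\times m}$, an integer $k\ge0$, and a constant $\varepsilon>0$ such that
\begin{equation}\label{eq:lti}
\He(HG)\succeq\varepsilon G_k^*G_k,\qquad \He(H^*K)\succeq0
\end{equation}
at $s=j\omega$ for all $\omega\in[0,\infty]$.
\end{enumerate}
Moreover, $H$ can then be chosen so that $\ker Q_H(j\omega)=\cS(G(j\omega),K(j\omega))$ for all but finitely many $\omega$.
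\end{theorem}

\begin{IEEEproof}
Lemma~\ref{lem:suff} shows that (ii) implies (i). Assume (i), and take $k$ from Lemma~\ref{lem:power} for $L=GK$. Lemma~\ref{lem:loop} over $\mR(s)$, with $C=L^k$, gives $X\in\RL^{m\times m}$. Put $H_1=G^*X\in\RL^{n\times m}$. Since $CG=G_k$, the calculation \eqref{eq:H1} gives \eqref{eq:lti} with $\varepsilon=1$. By continuity, the inequalities hold on all of $[0,\infty]$.

For the last assertion, construct $H_2\in\RL^{n\times m}$ in the same way with $G$ and $K$ interchanged. Take $H_0$ from Lemma~\ref{lem:tail}(ii) over $\mR(s)$, with $\cT=\cN$. Choose a nonzero $f\in\mR(s)$ with $f^*fH_0\in\RL^{n\times m}$, and set
\[
H=f^*fH_0+H_1+H_2 .
\]
This $H$ still satisfies \eqref{eq:lti}. Outside a finite set of frequencies, $f$, the basis matrix of Section~\ref{sec:chains}, and the matrix of $Z$ on $\cR$ are all defined and invertible. At such a frequency the chains evaluate to a chain basis for $(G(j\omega),K(j\omega))$, and the last step in the proof of Theorem~\ref{thm:main} applies.
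\end{IEEEproof}

The inequalities in \cite[Thm.~III.3]{ringh} are \eqref{eq:lti} with $k=0$. They can be read with a frequency-dependent or a constant $\varepsilon$, and the two readings lead to different conditions.

\begin{corollary}\label{cor:lti}
Let $(G,K)$ be robustly stable, and let $k=0$.
\begin{enumerate}[(i)]
\item A bounded $H$ satisfying \eqref{eq:lti} at every $\omega\in[0,\infty]$, with some $\varepsilon(\omega)>0$, exists if and only if $(G(j\omega),K(j\omega))$ satisfies \eqref{eq:rank} at every such $\omega$. It can be chosen to agree with an element of $\RL^{n\times m}$ outside a finite set.
\item If $\sup_{\tau\ge0}\|(I+\tau GK)^{-1}\|_\infty<\infty$, then \eqref{eq:lti} holds with $H\in\RL^{n\times m}$ and a constant $\varepsilon>0$. If $G(j\omega)$ has full row rank on $[0,\infty]$, this bound is also necessary, even when $H\in\Linf^{n\times m}$ is allowed.
\end{enumerate}
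\end{corollary}

\begin{IEEEproof}
In (i), necessity is Corollary~\ref{cor:rank}. For sufficiency, use the multiplier from the last assertion of Theorem~\ref{thm:lti}, and redefine it at the exceptional frequencies by Corollary~\ref{cor:rank}.

In (ii), the bound allows us to take $k=0$ in the proof of Theorem~\ref{thm:lti}. Conversely, a bounded $H$ with constant $\varepsilon$ yields \eqref{eq:gain} almost everywhere, after rescaling, with one value of $\gamma$. By Theorem~\ref{thm:gain}, $(I+\tau GK)^{-1}G=G(I+\tau KG)^{-1}$ has norm at most $\gamma$ for all $\tau\ge0$. It remains to multiply by a bounded right inverse of $G$.
\end{IEEEproof}

The exact gain bound is attained by a rational multiplier as well, if we no longer insist that it be bounded.

\begin{theorem}\label{thm:ltigain}
Given $G\in\RH^{m\times n}$, $K\in\RH^{n\times m}$, and $\gamma>0$, the following are equivalent:
\begin{enumerate}[(i)]
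\item $g(G(j\omega),K(j\omega))\le\gamma$ for almost all $\omega$;
\item there is $H\in\mR(s)^{n\times m}$ satisfying \eqref{eq:gain} with $A=G$ and $B=K$.
\end{enumerate}
These statements imply that $(G,K)$ is robustly stable and that $\|G(I+\tau KG)^{-1}\|_\infty\le\gamma$ for all $\tau\ge0$. The converse holds if, over $\mR(s)$, either $\rank KG=\rank G$ or $\rank GKG=\rank GK$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:gain}.
\end{IEEEproof}

\section{Two examples}\label{sec:ex}

The first example shows that the exponent in Theorem~\ref{thm:lti} cannot be bounded in terms of $m$ and $n$.

\begin{example}\label{ex:butter}
Let $\beta$ be the Butterworth filter of order $r\ge1$. Thus $\beta\in\RH$, $\beta(0)=1$, $\beta'(0)<0$, and $|\beta(j\omega)|^2=1/(1+\omega^{2r})$. Put
\[
F=\frac{1-\beta}{1+\beta},\qquad G=1,\qquad K=F^2 .
\]
In the closed right half-plane we have $|\beta|<1$, and hence $\re F>0$, except at $s=0$, where $F=0$. So $K\in\RH$, $K$ takes no negative real value there, and the pair is robustly stable.

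As $\omega\downarrow0$, $|F(j\omega)|$ is of exact order $\omega$, while
\[
\re F=\frac{1-|\beta|^2}{|1+\beta|^2}=O(\omega^{2r}).
\]
Thus $\re K\le-c\omega^2$ for some $c>0$, and $\im K=O(\omega^{2r+1})$. Suppose that $H\in\Linf$ satisfies \eqref{eq:lti} almost everywhere, with constant $\varepsilon$. The second inequality reads
\[
\re H\,\re K+\im H\,\im K\ge0,
\]
and so $\re H\le c'\omega^{2r-1}$ for small $\omega>0$. The first inequality gives $\re H\ge c''\omega^{4k}$ with $c''>0$. Therefore $4k\ge2r-1$.

For $r=1$ we get $K=s^2/(s+2)^2$. No bounded multiplier with $k=0$ and constant $\varepsilon$ exists, although semi-simplicity is automatic for scalars. With $k=1$ one can take $H=F$, since $\re F=|F|^2\ge|K|^2$ and $H^*K=|F|^2F$.
\end{example}

The second example has a Jordan block at infinite frequency.

\begin{example}
Let $f=1/(s+1)$ and $\rho=f^*f$, so that $\re f=\rho\le1$ on the imaginary axis. Consider
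\[
G=I_2,\qquad K=\begin{bmatrix}f&1\\0&f\end{bmatrix},\qquad
H=\begin{bmatrix}\rho f&0\\0&f\end{bmatrix}.
\]
At $\omega=\infty$ the pair is $(I_2,J_2)$. Hence $k=0$ is impossible, even with a frequency-dependent $\varepsilon$. On the other hand,
\[
\He(HG)=\begin{bmatrix}2\rho^2&0\\0&2\rho\end{bmatrix},\quad
\He(H^*K)=\begin{bmatrix}2\rho^2&\rho f^*\\\rho f&2\rho\end{bmatrix},
\]
and the latter matrix has determinant $3\rho^3\ge0$. Moreover, $\|K^2u\|^2\le2\rho^2|u_1|^2+9\rho|u_2|^2$. So \eqref{eq:lti} holds with $k=2$ and $\varepsilon=2/9$, and this rational multiplier certifies robust stability.
\end{example}

\section{Conclusions}\label{sec:con}

Stability under all nonnegative scalings can always be certified by a phase type multiplier, for matrices and for stable real-rational systems, once strictness is measured appropriately. For matrices, the Jordan chains at zero determine exactly how much strictness is available. For systems, the multiplier can be bounded and rational, with a uniform margin relative to $G(KG)^k$. We have not determined the least such $k$ for a general pair of systems. Example~\ref{ex:butter} shows that it depends on how the eigenvalue loci approach the origin, and not only on ranks.

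\appendices

\section{Proof of Lemma~\ref{lem:loop}}\label{app:loop}

Let $t$ be an indeterminate with $t^*=t$, and put
\[
\Phi(t)=\gamma^2(I+t^2L)^*(I+t^2L)-C^*C .
\]
Then $\Phi(t)\succeq0$ for all real $t$. In the first two steps we show that $\Phi=F^*F$ for a matrix $F$ over $\mF[t]$. The second step is a known theorem of Cassels--Pfister type \cite{tignol,hanselka}, of which we include a state-space proof.

\emph{Step 1: a rational factor.}
Diagonalize $\Phi$ by congruence over $\mF(t)$. Each diagonal entry $d$ is a nonnegative real rational function of $t$, or of $(t,\omega)$ after setting $s=j\omega$. By Artin's theorem \cite[Ch.~6]{bochnak}, it is a sum of squares of real rational functions, $d=\sum g_i^2$. If $\mF=\mR(s)$, split $g_i=e_i+o_i$ into its even and odd parts in $\omega$. Since $d$ is even,
\[
d=\sum(e_i^2+o_i^2)=\sum|e_i+jo_i|^2,
\]
and $e_i+jo_i$ is a real rational function of $t$ and $s=j\omega$. In all cases, $\Phi=F^*F$ for a rectangular matrix $F$ over $\mF(t)$.

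\emph{Step 2: removal of the poles in $t$.}
Write $\equiv$ for equality modulo matrices over $\mF[t]$. Take a minimal realization over $\mF$ of the strictly proper part of $F$:
\[
F\equiv\Psi\mathsf B,\qquad \Psi=\mathsf C(tI-\mathsf A)^{-1}.
\]
By controllability, $\sum_i\mathsf A^i\mathsf BE_i=I$ for suitable $E_i$. With $E=\sum_it^iE_i$ we get $\Psi=FE+R$, where $R$ is polynomial. Polynomial division gives a matrix $\Xi$ over $\mF$ with $R^*\Psi\equiv\Xi^*(tI-\mathsf A)^{-1}$. Since $F^*F$ is polynomial, both $(\Psi-R)^*F$ and $(\Psi-R)^*(\Psi-R)$ are polynomial. Hence
\begin{align}
\Psi^*F&\equiv\Xi^*(tI-\mathsf A)^{-1}\mathsf B,\label{eq:a1}\\
\Psi^*\Psi&=\Xi^*(tI-\mathsf A)^{-1}+(tI-\mathsf A^*)^{-1}\Xi.\label{eq:a2}
\end{align}
Equality holds in \eqref{eq:a2} because both sides are strictly proper. Clearing the inverses in \eqref{eq:a2} and comparing coefficients gives
\[
\Xi^*=-\Xi,\qquad \mathsf C^*\mathsf C=\mathsf A^*\Xi-\Xi\mathsf A .
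\]
If $\Xi v=0$, then $v^*\mathsf C^*\mathsf Cv=0$. Thus $\mathsf Cv=0$, and then $\Xi\mathsf Av=0$. By observability, $\Xi$ is invertible.

The square matrix $U=I-\Psi\Xi^{-1}\mathsf C^*$ satisfies $U^*U=I$ by \eqref{eq:a2}. By \eqref{eq:a1},
\[
U^*F=F-\mathsf C\Xi^{-*}\Psi^*F\equiv\Psi\mathsf B-\Psi\mathsf B=0 .
\]
Replacing $F$ by $U^*F$, we may assume that $F$ is polynomial in $t$.

\emph{Step 3: the multiplier.}
The leading coefficient of $F^*F$ cannot cancel, so $F=F_0+tF_1+t^2F_2$. Comparing coefficients gives
\begin{gather*}
F_0^*F_0=\gamma^2I-C^*C,\qquad F_2^*F_2=\gamma^2L^*L,\\
F_1^*F_1+\He(F_2^*F_0)=\gamma^2\He(L).
\end{gather*}
In particular, $\ker F_2=\ker L$. Using the orthogonal decomposition $\mF^n=\range L\oplus\ker L^*$, define $J$ by $\gamma JL=F_2$ and $J\ker L^*=\{0\}$. Then $J^*J\preceq I$, and hence $JJ^*\preceq I$. For $X=\gamma^2I-\gamma J^*F_0$ we obtain $\He(L^*X)=F_1^*F_1\succeq0$ and
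\[
(\gamma^2I-X)^*(\gamma^2I-X)\preceq\gamma^2(\gamma^2I-C^*C).
\]
Expanding this gives \eqref{eq:loop}. It also shows that $\|X(j\omega)\|\le2\gamma^2$ when $\mF=\mR(s)$, so that $X\in\RL^{n\times n}$. \hfill\IEEEQED

\section{Proofs of Theorems~\ref{thm:gain} and~\ref{thm:ltigain}}\label{app:gain}

We use the basic step of positive semidefinite completion \cite{grone}, which is valid over $\mF$. If two nonnegative Hermitian forms on subspaces $\cV$ and $\cV'$ agree on $\cV\cap\cV'$, they have a common nonnegative extension to $\cV+\cV'$.

To see this, use a basis in three groups, with the middle group spanning the intersection. Only the block $M_{13}=M_{31}^*$ of the extension $M$ is unspecified. By semidefiniteness, $M_{2i}=M_{22}E_i$ for $i=1,3$ and suitable $E_i$. Set $M_{13}=E_1^*M_{22}E_3$. Then $M$ is the sum of $[E_1\ I\ E_3]^*M_{22}[E_1\ I\ E_3]$ and a block diagonal matrix whose nonzero blocks are the Schur complements $M_{ii}-E_i^*M_{22}E_i\succeq0$.

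\begin{IEEEproof}[Proof of Theorem~\ref{thm:gain}]
Assume \eqref{eq:gain}, and put $y=Au$. In case (a), $\re v^*Hy\ge0$. In case (b), $By=0$ gives $y^*\He(H^*B)y=0$. Then $B^*Hy=\He(H^*B)y=0$, so $v^*Hy=0$. In both cases,
\begin{align*}
\|y\|^2+\gamma^{-2}\|Hy\|^2&\le2\re\,(u+v)^*Hy\\
&\le\gamma^2\|u+v\|^2+\gamma^{-2}\|Hy\|^2 .
\end{align*}
Thus $g(A,B)\le\gamma$.

We prove the converse over $\mF$, assuming that $u^*A^*Au\preceq\gamma^2(u+v)^*(u+v)$ in cases (a) and (b). Let $L=BA$, and for $X\in\mF^{n\times n}$ put
\[
M(X)=\begin{bmatrix}\gamma^2I-A^*A&\gamma^2I-X^*\\\gamma^2I-X&\gamma^2I\end{bmatrix}.
\]
By a Schur complement, $M(X)\succeq0$ is equivalent to
\begin{equation}\label{eq:X}
\He(X)\succeq A^*A+\gamma^{-2}X^*X .
\end{equation}
Case (a) and Lemma~\ref{lem:loop} give $X_0$ with $M(X_0)\succeq0$ and $\He(L^*X_0)\succeq0$. For $u\in\ker L$ we have $u^*\He(L^*X_0)u=0$, and therefore
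\begin{equation}\label{eq:X0}
L^*X_0u=0 .
\end{equation}

\emph{Step 1: modification of $X_0$.}
Consider the subspaces
\begin{gather*}
\cV_1=\mF^n\times\range L,\qquad \cV_2=\ker L\times\range B,\\
\cV_3=\ker A\times\mF^n .
\end{gather*}
Equip $\cV_1$ with the form $M(X_0)$, and $\cV_2$ and $\cV_3$ with the form $M(0)$. All three are nonnegative; for $\cV_2$ this is case (b). By \eqref{eq:X0}, the first two agree on $\cV_1\cap\cV_2=\ker L\times\range L$. They thus extend to a nonnegative form on $\mF^n\times\range B$. This space meets $\cV_3$ in $\ker A\times\range B\subseteq\cV_2$, so a second extension gives a nonnegative form on $\mF^n\times\mF^n$.

Since $\mF^n\times\{0\}\subseteq\cV_1$ and $\{0\}\times\mF^n\subseteq\cV_3$, the diagonal blocks are unchanged. The form is therefore $M(X)$ for some $X$ satisfying \eqref{eq:X}. Agreement on the three subspaces means that
\begin{gather*}
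L^*X=L^*X_0,\qquad B^*X\ker L=\{0\},\\
X\ker A=\{0\}.
\end{gather*}

\emph{Step 2: construction of $H$.}
Choose subspaces $\mathcal K\subseteq\ker B$ and $\mathcal W$ such that
\begin{gather*}
\range A+\ker B=\range A\oplus\mathcal K,\\
\mF^m=\range A\oplus\mathcal K\oplus\mathcal W .
\end{gather*}
Let $\Theta$ be the associated projection onto $\mathcal W$. Since $X$ vanishes on $\ker A$, we can define $\tilde H$ by $\tilde HA=X$ and $\tilde H=0$ on $\mathcal K\oplus\mathcal W$. The matrix $Y=B^*\tilde H$ vanishes on $\mathcal K$ and on $\range A\cap\ker B=A\ker L$, and hence on $\ker B$. So $Y=D^*B$ for some $D$.

Put $H=\tilde H-D\Theta$. Then $HA=X$, and \eqref{eq:X} is the first inequality in \eqref{eq:gain}. Also $B^*H=Y-Y^*\Theta$. For $y=Au+z+w$ with $z\in\mathcal K$ and $w\in\mathcal W$, this gives
\[
y^*B^*Hy=u^*L^*Xu+w^*YAu-(w^*YAu)^* .
\]
Hence $y^*\He(H^*B)y=u^*\He(L^*X_0)u\succeq0$, which is the second inequality.
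\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ltigain}]
Theorem~\ref{thm:gain} shows that (ii) implies (i). If (i) holds, evaluation on the imaginary axis shows that the inequalities in cases (a) and (b) hold for vectors over $\mR(s)$. The preceding construction with $\mF=\mR(s)$ then gives (ii).

Statement (i) yields $G^*G\preceq\gamma^2(I+\tau KG)^*(I+\tau KG)$ almost everywhere, and by continuity on $[0,\infty]$. If $(I+\tau KG)u=0$ at some frequency, then $Gu=0$, and so $u=0$. Lemma~\ref{lem:suff}(ii) gives robust stability, and the norm bound follows.

For the converse, only case (b) needs to be checked. Let $A=G(j\omega)$ and $B=K(j\omega)$, omitting the finitely many frequencies where the ranks in question drop. Let $BAu=0$ and $v\in\range B$. If $\rank BA=\rank A$, then $Au=0$ and there is nothing to prove. If $\rank ABA=\rank AB$, then $v=BAw+z$ with $Az=0$. For $T_\tau=A(I+\tau BA)^{-1}$ we get
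\[
T_\tau(u+v)=Au+\tau^{-1}(A-T_\tau)w .
\]
Since $\|T_\tau\|\le\gamma$, letting $\tau\to\infty$ gives $\|Au\|\le\gamma\|u+v\|$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:power}}\label{app:power}

We write $L$ for $L(j\omega)$. As in the proof of Theorem~\ref{thm:main},
\[
\mu(\omega)=\sup_{\tau\ge0}\|L^m(I+\tau L)^{-1}\|
\]
is finite at every frequency. By the Tarski--Seidenberg theorem, $\mu$ is semialgebraic. Fix $\omega_0\in\mR\cup\{\infty\}$, and use the local parameter $\xi=\omega-\omega_0$, or $\xi=1/\omega$ if $\omega_0=\infty$. A semialgebraic function of one variable grows at most polynomially \cite[Sec.~2.6]{bochnak}. Hence there is an integer $q\ge1$ with $\mu\le|\xi|^{-q}$ for small $\xi\neq0$.

Choose disjoint closed discs centered at zero and at the nonzero eigenvalues of $L(j\omega_0)$, such that the latter discs avoid $(-\infty,0]$. For small $\xi$, all eigenvalues of $L$ lie in their interiors. Let $E$ be the spectral projection of $L$ for the disc at zero. It is analytic in $\xi$, and $L^mE$ vanishes at $\xi=0$. Thus $\|L^mE\|=O(|\xi|)$. For $k=m(q+1)$, the matrix
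\[
EL^k(I+\tau L)^{-1}=(L^mE)^q\,L^m(I+\tau L)^{-1}
\]
is therefore bounded, uniformly in $\tau\ge0$ and in small $\xi$.

Let $\Gamma$ be the union of the boundaries of the other discs. Then
\[
(I-E)L^k(I+\tau L)^{-1}=\frac1{2\pi j}\oint_\Gamma\frac{z^k}{1+\tau z}(zI-L)^{-1}dz .
\]
As $\Gamma$ is compact and disjoint from $(-\infty,0]$, $|1+\tau z|$ is bounded away from zero for $z\in\Gamma$ and $\tau\ge0$. So this part is uniformly bounded near $\omega_0$ as well.

Finitely many such neighborhoods cover $\mR\cup\{\infty\}$. Since $L$ is bounded, the largest of the corresponding exponents works in all of them. \hfill\IEEEQED

\end{document}
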